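# One Random Shift or Infinitely Many: Almost Sure Universal Consistency for Lattices of Prime-Power Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many random shifts a deterministic point set needs before every bounded measurable function can be learnt from it almost surely, with noise-free labels. Each shift is applied to the whole set. Our main results are the following. (i) If the set is a union of finite batches that generate independent subgroups of the torus, no finite number of shifts is enough. This holds for every learner, and for non-blind sampling within the shifted sets. (ii) For a union of lattices of prime-power sizes whose dispersions tend to 0, one shift is enough if some prime occurs infinitely often, and otherwise no finite number is. Among such families, prime sizes therefore fail and sizes $2^m$ succeed, whatever the generating vectors.

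## 1 INTRODUCTION

A sampler is universally consistent (UC) if some learner can recover every bounded measurable target from its points, almost surely. In (Teytaud et al., 2007), independent uniform points are shown to be UC, and samplers that use finitely many random bits per step are shown not to be. The authors ask where the limit lies. Their theorem 2.4, whose proof is deferred to an external report, states that one uniform shift of a well-distributed sequence is enough.

Random shifts (Cranley and Patterson, 1976) are also the standard randomization of lattice rules. These rules usually have prime or prime-power size, and are run with a few independent shifts (Dick et al., 2022). We determine when such a scheme can be UC.

**Limitations of known positive results.** Shifted Riemann sums converge almost everywhere along nested grids (Jessen, 1934). A strong law for scrambled nets is proved in (Owen and Rudolf, 2021), where it is noted that the argument does not cover shifted lattices. For general shifted point sets with vanishing discrepancy, (Hofstadler and Rudolf, 2023) gives convergence in probability.

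**Limitations of known negative results.** Riemann sums along the primes can diverge for an indicator function (Rudin, 1964). The entropy criterion of (Bourgain, 1988) gives many similar results. They concern prescribed linear averages. A learner, however, may discard grids, validate one grid on another, or compare independent replicates. Such devices matter: under a variance bound, a median of finitely many replicates converges almost surely (Hofstadler and Rudolf, 2023).

Impossibility results for arbitrary estimators appear in (Blackwell, 1980) and (Nobel, 1999). There the adversary chooses the law of the observed process. Here the sampler is fixed and known, and the adversary chooses only a function.

**Overview of results.** We answer two questions.

1. *Can a better learner, or more replicates, repair Rudin's example?* No. Suppose the design is a union of finite batches generating independent subgroups, for example lattices of coprime sizes. Then no method with finitely many shifts can even distinguish small sets from large sets almost surely (theorem 2.3).
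2. *How many shifts do lattices of prime-power size need?* If their dispersions tend to 0, they need either one or infinitely many, and their sizes decide which (corollary 3.1). The positive half does not require nested lattices (theorem 2.2).

It also follows that theorem 2.4 of (Teytaud et al., 2007) is false as stated, and remains false with any finite number of shifts (corollary 3.2).

## 2 MATHEMATICAL ANALYSIS

Write $\mathbb T=\mathbb R/\mathbb Z$ and $G=\mathbb T^d$. Lebesgue measure is $|A|$, cardinality is $\#B$, and $\|x\|$ is the sup-norm distance from $x$ to 0. A *lattice* is a finite subgroup of $G$, and its *size* is its cardinality. The *dispersion* of a finite set $B$ is $\sup_x\min_{y\in B}\|x-y\|$.

**Definition 2.1** *A* design *is a countable set $Y\subset G$. An* $R$-shift method *on $Y$ draws independent uniform points $s_1,\dots,s_R\in G$, and possibly an independent random seed. It queries the target at points $s_r+y$ with $y\in Y$, one at a time. Each pair $(r,y)$, and the output after $t$ queries, may depend measurably on the shifts, the seed and the labels seen so far.*

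*The method is* UC *if its outputs $\hat f_t$ satisfy $\|\hat f_t-f\|_2\to0$ almost surely for every Borel $f:G\to[0,1]$.*

*The design is* split *if $Y\subset\bigcup_{i\ge1}B_i$, where the $B_i$ are finite and the subgroups $H_i$ that they generate have a direct sum.*

**Theorem 2.2 (Finitely many primes: one shift is enough)** *Suppose $Y$ contains lattices $L_1,L_2,\dots$ whose dispersions tend to 0, and whose sizes have all their prime factors in one finite set $\mathcal P$. Then some 1-shift method on $Y$ is UC. It is blind, uses no seed, and is linear in the labels.*

The proof compares a sparse sequence of averages with Jessen's martingale. This is a standard device; see e.g. (LaVictoire, 2011).

**Proof:** The lattices lie in the discrete group $\bigoplus_{p\in\mathcal P}(\mathbb Z[1/p]/\mathbb Z)^d$, whose dual is $\prod_{p\in\mathcal P}\mathbb Z_p^d$. Closed subgroups of this dual are products of $\mathbb Z_p$-submodules, so they satisfy the ascending chain condition. Choose a closed subgroup $V$ that is maximal among those annihilating $L_n$ for infinitely many $n$. Discard the lattices that $V$ does not annihilate.

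By maximality, a character outside $V$ annihilates only finitely many $L_n$. Let $\mu_n$ be uniform on $L_n$. Its Fourier transform is the indicator of the annihilator $L_n^\perp$, so $\hat\mu_n\to0$ pointwise off $V$.

We construct probability measures $\nu_k$ and finite subgroups $D_k$, starting from $D_0=\{0\}$. The complement of $D_{k-1}^\perp$ is compact and disjoint from $V$. On it, the continuous functions $\hat\mu_n$ tend to 0 boundedly, hence weakly. By Mazur's lemma, some finite convex combination $\nu_k$ of the $\mu_n$, $n\ge k$, has $\hat\nu_k\le2^{-k}$ there. Let $D_k$ be generated by $D_{k-1}$ and the support of $\nu_k$.

The function $\hat\nu_k-1_{D_k^\perp}$ vanishes on $D_k^\perp$. It is at most $2^{-k}$ off $D_{k-1}^\perp$, and at most 1 on $D_{k-1}^\perp\setminus D_k^\perp$. These last sets are disjoint, so
$$\sum_k\big|\hat\nu_k-1_{D_k^\perp}\big|^2\le2 .$$
Let $g\in L^2(G)$. By Parseval's identity, the difference between $\sum_y\nu_k(y)g(s+y)$ and the mean of $g$ over $s+D_k$ is square summable in $k$ for almost every $s$. The latter means form a reverse martingale. Its limit is invariant under the dense group $\bigcup D_k$, so it equals $\int g$. Hence
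$$\sum_y\nu_k(y)\,g(s+y)\longrightarrow\int g\quad\text{almost surely.}\tag{1}$$

Since the dispersions tend to 0, no nontrivial character of $G$ annihilates infinitely many $L_n$. So $\nu_k$ converges weakly to Lebesgue measure. We can therefore choose $\ell_k\to\infty$ such that $\nu_k(C-s)\ge|C|/2$ for all $s$ and all dyadic cubes $C$ of side $2^{-\ell_k}$. On each such cube, let $f_k$ be the $\nu_k$-weighted mean of the labels that fall in it.

Let $g$ be continuous, and define $g_k$ from $g$ in the same way. Then $g_k\to g$ uniformly, and Jensen's inequality gives
$$\|f_k-g_k\|_2^2\le2\sum_y\nu_k(y)\,(f-g)^2(s+y).$$
By (1), $\limsup\|f_k-f\|_2\le(1+\sqrt2)\|f-g\|_2$ almost surely. Now let $g$ run through a sequence tending to $f$ in $L^2$. The method queries $s+Y$ in any fixed order and outputs $f_k$ for the largest $k$ such that $f_1,\dots,f_k$ are all available. ∎

**Theorem 2.3 (Split designs: finitely many shifts are not enough)** *Let $Y$ be split, $R<\infty$ and $0<\alpha<1/2$. No $R$-shift method on $Y$ outputs bits $\Phi_t$ such that, for all Borel targets $1_A$,*

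- *$\Phi_t\to0$ almost surely if $|A|\le\alpha$, and*
- *$\Phi_t\to1$ almost surely if $|A|\ge1-\alpha$.*

*In particular, no $R$-shift method on $Y$ is UC, and none estimates $\int f$ consistently, almost surely, for all indicators $f$.*

**Interpretation:** The shifted points do not support an almost sure guarantee, however they are used. Every method fails with positive probability on some fixed set.

The proof occupies the rest of this section. We look for a large set on which, with positive probability, the method answers "small" forever. The main tool is a slight random modification of the target. At a random time it hides the target and displays continuations that could change the method's answer. Afterwards, no continuation of controlled type has much further effect. Each modification must then be converted into an actual subset of $G$, and the next modification protects that conversion.

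Assume from now on that the method exists.

**A monotone error functional.** Choose $\rho>0$ such that $U=\{\|x\|<2\rho\}$ has $|U|<\alpha$, and put $S=\{\|x\|<\rho\}$. We condition throughout on $s=(s_1,\dots,s_R)\in S^R$. For the target $1_A$, let
$$e_N(A)=\mathbb P(\Phi_t=1\text{ for some }t\ge N).$$
If we also require the first $t$ queries to use a given finite subset of $Y$, this probability is Lipschitz for the metric $|A\triangle A'|$. So $e_N$ is lower semicontinuous.

Modulo null sets, the sets $A\supset U$ with $|A|\le\alpha$ form a complete metric space. It is covered by the closed sets $\{e_N\le1/2\}$. By Baire's theorem one of them has an interior point $A_*$, and we may take $|A_*|<\alpha$. Thus there are $N$ and $\delta>0$ with
$$e_N(A_*\cup E)\le\tfrac12\ \text{ if }|E|\le\delta,\qquad e_N(A_*\cup E)=1\ \text{ if }|E|\ge1-\alpha.\tag{2}$$

Put $H=\bigoplus H_i$, $Y_n=(B_1\cup\dots\cup B_n)\setminus S$ and $Y_\infty=\bigcup Y_n$. A *pattern* is an $R$-tuple $w$ of functions $w_r:Y_\infty\to\{0,1\}$. Run the method, answering the query $(r,y)$ by 1 if $y\in S$, and by $\max\{1_{A_*}(s_r+y),w_r(y)\}$ otherwise.

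Let $\varphi(s,w)$ be the probability, over the seed, that $\Phi_t=1$ for some $t\ge N$. Define $\varphi_n(s,w)$ by requiring in addition that the first $t$ queries use only $y\in Y_n\cup S$. Then $\varphi_n$ depends on $w$ only through $Y_n$, and $\varphi_n\uparrow\varphi$. Since $S+S\subset U\subset A_*$,
$$\mathbb E\,\varphi\big(s,(1_E(s_r+\cdot))_r\big)=e_N(A_*\cup E).\tag{3}$$

**Fields and blurred sets.** A *blurred set* is a random function of $u\in G$ and $h\in H$ of the form
$$Q(u;h)=F\big(\Lambda(u+h)+\xi,\ z+\chi(h)\big).$$
The ingredients are:

- a Borel function $F:\mathbb T^k\times\mathbb T^{\mathbb N}\to\{0,1\}$;
- a continuous homomorphism $\Lambda:G\to\mathbb T^k$;
- an arbitrary homomorphism $\chi:H\to\mathbb T^{\mathbb N}$;
- independent random variables $\xi$, uniform on a cube $[-a,a]^k$ with $0<a\le1/2$, and $z$, uniform on $\mathbb T^{\mathbb N}$.

Put $M(Q)=(2a)^{-k}$. If $k=0$, then $Q$ does not depend on $u$, and we call it a *field*. Replacing $\xi$ by a uniform point of $\mathbb T^k$ turns any $Q$ into a field $X$, and
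$$\text{for every }u,\text{ the law of }Q(u;\cdot)\text{ is at most }M(Q)\text{ times the law of }X.\tag{4}$$

Write $\varphi[Q]=\mathbb E\varphi(s,w)$, where $w_r=Q(s_r;\cdot)$ and the $R$ copies use independent $(\xi,z)$. Define $\varphi_n[Q]$ likewise. For a Borel set $E$, put
$$\operatorname{dist}(Q,E)=\mathbb P\big(Q(u;0)\ne1_E(u)\big),\qquad u\text{ uniform on }G.$$

**Lemma 2.4** *For every homomorphism $\chi:H\to\mathbb T^l$ there are continuous homomorphisms $\Lambda_\nu:G\to\mathbb T^l$ such that $\Lambda_\nu\to\chi$ pointwise on $H$, and $(u,\Lambda_\nu u)$ converges in law to the uniform distribution on $G\times\mathbb T^l$.*

**Proof:** The maps $h\mapsto k\cdot h$, $k\in\mathbb Z^d$, separate the points of $H$, so they are dense in its compact dual. By the pigeonhole principle, infinitely many $k$ fall in each neighbourhood of 0, hence in each nonempty open set. Approximate the coordinates of $\chi$ by $k_1,\dots,k_l$ with $|k_1|\ge\nu$ and $|k_{i+1}|\ge\nu|k_i|$. Any fixed nontrivial combination $m_0+\sum m_ik_i$, with $m_0\in\mathbb Z^d$ and $m_i\in\mathbb Z$, is nonzero for large $\nu$. Weyl's criterion concludes. ∎

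**Lemma 2.5** *If a field $X$ has $\mathbb P(X(0)=1)<\delta$, then $\varphi[X]\le1/2$.*

**Proof:** Fix $n$. A small change of $F$ in $L^1$ changes $\varphi_n[X]$ little. So assume that $F$ is the indicator of a finite union of boxes in the first $l$ coordinates. Take $\Lambda_\nu$ from lemma 2.4, and put $E_\nu=\{u:F(\Lambda_\nu u)=1\}$. Then $|E_\nu|<\delta$ for large $\nu$.

Jointly with $s$, the pattern $(1_{E_\nu}(s_r+\cdot))_r$ on $Y_n$ converges in law to $R$ independent copies of $X$, independent of $s$. The law of $s$ is fixed, so the means of the bounded Borel function $\varphi_n$ converge too. By (2) and (3), $\varphi_n[X]\le1/2$. ∎

**Overlays.** The next construction is a form of the product set behind (Rudin, 1964), with random translates superposed as in (Sawyer, 1966). It is the only place where the direct sum is used.

A *window* is a set $I=Y_{m'}\setminus Y_m$. It comes with the projection $\pi$ of $H$ onto $\bigoplus_{m<i\le m'}H_i$. For $y\in Y_\infty$, we have $\pi y=y$ if $y\in I$, and $\pi y=0$ otherwise.

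Put $O=\{\|x\|<\rho/2\}$ and $\varepsilon=|O|$. Fix disjoint windows $I_1,\dots,I_K$ with projections $\pi_j$, fields $Z_1,\dots,Z_K$, and a number $0<p\le\varepsilon/2$.

A *stamp* consists of uniform points $z_1,\dots,z_K\in G$, a fair bit $\beta$, and copies of the $Z_j$, all independent. It *covers* $h\in H$ if $z_j+\pi_jh\notin O$ for every $j$. Its *colour* at $h$ is $\beta+\sum_jZ_j(\pi_jh)$ modulo 2.

Take a Poisson number of independent stamps, with mean $p/(\varepsilon(1-\varepsilon)^{K-1})$. The *overlay* $\Gamma Q$ equals $Q$ at uncovered points. At covered points it equals the largest colour of the covering stamps. It is a blurred set with $M(\Gamma Q)=M(Q)$, since the stamps and their number can be coded by further coordinates of $z$. Each of the $R$ copies receives its own stamps. If $K=0$, then $\Gamma$ is the identity.

The *type* of a stamp is $\{j:z_j\in O\}$. Every $y\in Y_\infty$ has $\|y\|\ge\rho$, so $z_j\in O$ implies $z_j+y\notin O$. Hence a stamp of type $\{j\}$ covers exactly $I_j$ within $Y_\infty$. A stamp whose type has two or more elements covers nothing in $Y_\infty$. Call a stamp of empty type *bad*. Poisson thinning gives two facts.

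**(a)** The probability that there is a bad stamp is at most $p/\varepsilon$. So is the probability that a given $h$ is covered.

**(b)** Given that there is no bad stamp, $\Gamma$ changes $Y_\infty$ only inside the windows, and acts on them independently. Window $I_j$ receives a Poisson number of stamps, with mean $p$. Each shows a copy of $Z_j$ or of $1-Z_j$, according to an independent fair coin. The law of this action depends only on $p$ and $Z_j$. In particular, with probability $q=pe^{-p}/2$, the window is overwritten by a single copy of $Z_j$.

**Exhausting the continuations.** Below, $wZX$ denotes the pattern equal to $w$ on $Y_n$, to $R$ copies of $Z$ on $Y_m\setminus Y_n$, and to $R$ copies of $X$ beyond. All copies are independent of one another and of $s$.

**Lemma 2.6** *For all $n\ge0$ and $\eta>0$ there are $m\ge n$, a field $Z$, and an event of probability at least $1/2$ with the following property. If $Z^\circ$ is $Z$ conditioned on this event, then every field $X$ satisfies*
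$$\mathbb E\sum_w\big(\varphi(s,wZ^\circ X)-\varphi_m(s,wZ^\circ)\big)\le\eta,$$
*where the sum runs over all $W=2^{R\#Y_n}$ patterns on $Y_n$.*

**Proof:** Take $p=\varepsilon/2$ and $m_0=n$. Write $\psi_m=\sum_w\varphi_m(s,w\,\cdot)$. This quantity is nondecreasing in $m$ and lies in $[0,W]$.

Suppose that windows $I_i=Y_{m_i}\setminus Y_{m_{i-1}}$ and fields $X_i$ have been chosen for $i<j$. Let $Z$ be the corresponding overlay of the zero field. Try this $Z$, with $m=m_{j-1}$ and the event that there is no bad stamp. If the trial fails, monotone convergence gives a field $X_j$ and $m_j>m_{j-1}$ such that
$$\mathbb E\big(\psi_{m_j}(Z^\circ X_j)-\psi_{m_{j-1}}(Z^\circ)\big)>\eta.$$

Suppose that $K$ trials fail. Consider $R$ copies of the overlay of zero on all $K$ windows, conditioned on having no bad stamp. By (b), their restrictions to the first $j-1$ windows have the law used in trial $j$. Independently of these restrictions, with probability $q^R$ every copy shows $X_j$ on $I_j$. On the complementary event $\psi$ does not decrease.

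So the mean of $\psi$ increases by at least $q^R\eta$ on each window, and $Kq^R\eta\le W$. Therefore some trial succeeds. ∎

**Lemma 2.7** *For all $n\ge0$ and $0<\eta\le1$ there are $T\ge n$ and an overlay $\Gamma$, with windows inside $Y_T\setminus Y_n$ and $Rp/\varepsilon\le\eta$, such that every blurred set $Q$ satisfies*
$$\varphi[\Gamma Q]-\varphi_T[\Gamma Q]\le\eta\,M(Q)^R.$$

**Proof:** Since $\varphi-\varphi_T\ge0$, (4) reduces the claim to the case of a field $X$. Choose $p$ with $Rp/\varepsilon\le\eta/3$, and then $K$ with $(1-(q/2)^R)^K\le\eta/3$.

Apply lemma 2.6 successively $K$ times, with precision $\eta/(6K)$. This gives $n=m_0\le\dots\le m_K=T$ and fields $Z_j$. Let $\Gamma$ be the overlay built from these fields and the windows $I_j=Y_{m_j}\setminus Y_{m_{j-1}}$.

At a cost of $\eta/3$, condition on having no bad stamp in any copy. Let $\Omega_j$ be the event that, in each of the $R$ copies, $I_j$ is overwritten by a single copy of $Z_j$ lying in the event of lemma 2.6. The $\Omega_j$ are independent, each with probability at least $(q/2)^R$. So the probability that none occurs is at most $\eta/3$.

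Given $\Omega_j$, the pattern has three parts.

- On $Y_{m_{j-1}}$ it is one of the patterns $w$ in the sum of lemma 2.6.
- On $I_j$ it consists of $R$ copies of $Z_j^\circ$, independent of $s$ and of the other two parts.
- Beyond $I_j$ it has the law of $R$ copies of the field $\Gamma'X$, where $\Gamma'$ uses only the later windows, conditioned on having no bad stamp. This last event has probability at least $1/2$.

All terms in lemma 2.6 are nonnegative. Hence $\mathbb E(\varphi-\varphi_{m_j}\mid\Omega_j)\le2\eta/(6K)$. Since $\varphi_T\ge\varphi_{m_j}$, summing over $j$ contributes at most $\eta/3$. ∎

**From blurred sets to sets.** In the next lemma, the order of the quantifiers is essential: $M$ is fixed before $\Gamma$ and $T$.

**Lemma 2.8** *Let $Q$ be a blurred set, $E$ a Borel set and $\eta>0$. There is $M\ge1$ such that, for every overlay $\Gamma$ and every $T$, some blurred set $Q'$ and Borel set $E'$ satisfy*
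$$M(Q')\le M,\qquad\varphi_T[\Gamma Q']\le\varphi_T[\Gamma Q]+\eta,$$
$$\operatorname{dist}(Q',E')\le\eta,\qquad|E\triangle E'|\le\operatorname{dist}(Q,E)+2\eta.$$

**Proof:** Put $\kappa=\eta/5$. Choose a continuous function $g$ with values in $[0,1]$, depending only on $\mathbb T^k$ and the first $l\ge1$ coordinates of $z$, such that $\|F-g\|_1\le\kappa/M(Q)$. Write $\chi=(\chi'',\chi^*)$, where $\chi''$ consists of those $l$ coordinates. Write $z^*$ for the remaining coordinates of $z$.

Let $J:\mathbb T^k\to[-a,a]^k$ be a tent map in each coordinate. It is continuous and sends the uniform law to the law of $\xi$. For $v=(v',v'')\in\mathbb T^{k+l}$, put
$$F_1(x,v,z^*)=F(x+J(v'),v'',z^*),\qquad g_1(x,v)=g(x+J(v'),v'').$$
Put also $\chi_1=(0,\chi''):H\to\mathbb T^{k+l}$.

Let $\xi_1\in\mathbb T^k$ and $\xi_2\in\mathbb T^{k+l}$ be independent and uniform on centred cubes of radius $b\le1/2$. Take $b$ so small that:

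- the laws of $\xi$ and $\xi+\xi_1$ are within $\kappa/R$ in total variation;
- $g_1$ varies by at most $\kappa$ between points at distance at most $b$.

Set $M=(2b)^{-(2k+l)}$. Nothing so far depends on $\Gamma$ or $T$.

With $v$ uniform, and $\Lambda_\nu\to\chi_1$ taken from lemma 2.4, define
$$\tilde Q(u;h)=F_1\big(\Lambda(u+h)+\xi_1,\ v+\chi_1(h),\ z^*+\chi^*(h)\big),$$
$$Q_\nu(u;h)=F_1\big(\Lambda(u+h)+\xi_1,\ \Lambda_\nu(u+h)+\xi_2,\ z^*+\chi^*(h)\big).$$
Then $Q_\nu$ is a blurred set with $M(Q_\nu)=M$. For every $u$, the laws of $\tilde Q(u;\cdot)$ and $Q(u;\cdot)$ are within $\kappa/R$ in total variation. Moreover,
$$\mathbb E\big|\tilde Q(u;0)-g_1(\Lambda u+\xi_1,v)\big|\le\kappa,$$
because the corresponding argument of $F$ has density at most $M(Q)$.

Put $v_\nu=\Lambda_\nu u+\xi_2$. The laws of $(u,v_\nu)$ have uniformly bounded densities and converge weakly to the law of $(u,v)$. So means of bounded Borel functions of $(u,\xi_1,v_\nu,z^*)$ converge to their values with $v$ in place of $v_\nu$. The same holds for $R$ independent copies, and after conditioning $u$ on $S$.

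The argument of $F_1$ in $Q_\nu(u;h)$ has density at most $M$. By continuity of translations in $L^1$, replacing $\Lambda_\nu(h)$ by $\chi_1(h)$ therefore changes $Q_\nu(u;h)$ with probability tending to 0. Consequently,
$$\varphi_T[\Gamma Q_\nu]\to\varphi_T[\Gamma\tilde Q]\le\varphi_T[\Gamma Q]+\kappa,$$
$$\operatorname{dist}(Q_\nu,E)\to\operatorname{dist}(\tilde Q,E)\le\operatorname{dist}(Q,E)+\kappa,$$
$$\limsup_\nu\ \mathbb E\big|Q_\nu(u;0)-g_1(\Lambda u,\Lambda_\nu u)\big|\le2\kappa.$$
Put $E_\nu=\{u:g_1(\Lambda u,\Lambda_\nu u)>1/2\}$. Then $\limsup\operatorname{dist}(Q_\nu,E_\nu)\le4\kappa$. Take $Q'=Q_\nu$ and $E'=E_\nu$ for large $\nu$. The bound on $|E\triangle E'|$ follows from the triangle inequality. ∎

**Proof of theorem 2.3:** Put $c=(\alpha/2)^R/2$. Choose decreasing $\eta_i>0$ with $\eta_1<\delta$ and $\sum\eta_i\le c/10$.

Let $Q_0$ be the field that is identically 0 with probability $\alpha/2$, and identically 1 otherwise. Put $E_0=G$ and $M_0=1$. Take $\Gamma_1,T_1$ from lemma 2.7, with $n=0$ and precision $\eta_1$.

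By (a) and lemma 2.5, $\varphi[\Gamma_10]\le1/2$. All $R$ copies of $Q_0$ vanish with probability $2c$. Hence
$$\varphi[\Gamma_1Q_0]\le1-c.$$

Suppose that $Q_{i-1},E_{i-1},M_{i-1},\Gamma_i,T_i$ have been chosen, and put $P_i=\Gamma_iQ_{i-1}$. Make the next choices in this order.

1. Apply lemma 2.8 to $(P_i,E_{i-1},\eta_{i+1})$ to obtain $M_i$.
2. Apply lemma 2.7, with $n=T_i$ and precision $\eta_{i+1}/M_i^R$, to obtain $\Gamma_{i+1},T_{i+1}$.
3. Use the conclusion of lemma 2.8 for this overlay and this time to obtain $Q_i,E_i$.

Since $M(Q_i)\le M_i$, these choices give
$$\varphi[P_{i+1}]\le\varphi_{T_{i+1}}[\Gamma_{i+1}Q_i]+\eta_{i+1}\le\varphi[\Gamma_{i+1}\Gamma_iQ_{i-1}]+2\eta_{i+1}.$$

The two overlays have disjoint windows. In the absence of bad stamps they commute on $Y_\infty$, and $\Gamma_{i+1}$ does nothing on $Y_{T_i}$. Also $M(\Gamma_{i+1}Q_{i-1})\le M_{i-1}$, so the guarantee for $\Gamma_i$ applies to $\Gamma_{i+1}Q_{i-1}$. Using (a),
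$$\begin{aligned}\varphi[\Gamma_{i+1}\Gamma_iQ_{i-1}]&\le\varphi[\Gamma_i\Gamma_{i+1}Q_{i-1}]+2\eta_i\\&\le\varphi_{T_i}[\Gamma_i\Gamma_{i+1}Q_{i-1}]+3\eta_i\\&\le\varphi[P_i]+4\eta_i.\end{aligned}$$
Thus $\varphi[P_{i+1}]\le\varphi[P_i]+6\eta_i$. It follows that
$$\varphi[P_i]\le1-2c/5\quad\text{for all }i.\tag{5}$$

Next, (a) gives $\operatorname{dist}(P_i,E_{i-1})\le\operatorname{dist}(Q_{i-1},E_{i-1})+\eta_i$. We have $\operatorname{dist}(Q_0,E_0)=\alpha/2$, and $\operatorname{dist}(Q_i,E_i)\le\eta_{i+1}$ for $i\ge1$. Therefore
$$|E_1\triangle G|\le\alpha/2+3\eta_1,\qquad|E_i\triangle E_{i-1}|\le4\eta_i\quad(i\ge2).$$
So $E_i$ converges in measure to a Borel set $E$ with $|E|\ge1-\alpha$, and $\operatorname{dist}(P_i,E)\to0$.

By translation invariance, for each $r$ and $y$,
$$\mathbb P\big(P_i(s_r;y)\ne1_E(s_r+y)\big)\le\operatorname{dist}(P_i,E)/|S|\longrightarrow0.$$
For fixed $n$, we can thus let $i\to\infty$ in the bound $\varphi_n[P_i]\le1-2c/5$ given by (5). Then let $n\to\infty$ and use (3). We obtain $e_N(A_*\cup E)\le1-2c/5$, which contradicts (2).

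The last assertions of the theorem follow by thresholding the estimated integral at $1/2$. ∎

## 3 SAMPLING METHODS AND APPLICATIONS

### 3.1 Lattice Rules

**Corollary 3.1 (One shift or infinitely many)** *Let $L_1,L_2,\dots$ be lattices of prime-power sizes whose dispersions tend to 0, and let $Y=\bigcup L_n$.*

1. *If some prime divides $\#L_n$ for infinitely many $n$, then some 1-shift method on $Y$ is UC.*
2. *Otherwise, for every finite $R$, no $R$-shift method on $Y$ is UC.*

**Proof:** The first case is theorem 2.2. In the second case, for each prime $p$, the lattices of $p$-power size have a finite union, which generates a $p$-group. These groups have a direct sum, so $Y$ is split and theorem 2.3 applies. ∎

Infinitely many shifts are always enough, however rarely a new one is drawn. Indeed, for fixed $y$ the points $s_1+y,s_2+y,\dots$ are independent and uniform, and such samples admit UC learners (Devroye et al., 1994).

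Theorem 2.3 also covers arbitrary lattices of pairwise coprime sizes. For $d=1$ and $R=1$, this extends the divergence of Riemann sums along the primes to all estimators that use the same nodes.

### 3.2 Low-Discrepancy Sequences

**Corollary 3.2** *In every dimension there is a computable sequence of rational points whose first $t$ terms have discrepancy $O((\log t)^d/t)$ and dispersion $O(t^{-1/d})$, and on which no method with finitely many shifts is UC.*

**Proof:** Start from the Halton sequence in bases $b_1,\dots,b_d$, which satisfies the discrepancy bound (Niederreiter, 1992). Choose increasing primes $p_n\ge2^n$, and round the coordinates of the $n$-th point down to multiples of $1/p_n$. The new design is split, with one point per batch.

All but $O(\log t)$ of the first $t$ points move by less than $1/t$, so the discrepancy bound is preserved. Any $\prod b_j^{k_j}$ consecutive Halton points meet every cell of the grid with sides $b_j^{-k_j}$. So the points with $t/2<n\le t$ have dispersion $O(t^{-1/d})$, and they move by less than $2^{-t/2}$. Apply theorem 2.3. ∎

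This sequence satisfies the hypotheses of theorem 2.4 of (Teytaud et al., 2007), but not its conclusion. Such failure is typical. A sequence of independent points with densities almost surely has coordinates that are linearly independent over $\mathbb Q$ together with 1. Once drawn and fixed, it is a split design.

Convergence in probability does survive, for every dense sequence. Let $\Delta_t$ be the dispersion of the first $t$ points. With one shift, the nearest-neighbour learner has mean squared error at most
$$\sup_{\|v\|\le\Delta_t}\|f(\cdot+v)-f\|_2^2,$$
which tends to 0.

## 4 CONCLUSION

We draw three conclusions about almost sure learning of bounded measurable functions from shifted designs.

1. **Finitely many replicates do not replace fresh randomness.** On split designs, no finite number of shifts gives universal consistency, whatever the learner and the order of the queries.
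2. **For lattices of prime-power size with vanishing dispersion, the limit is exact.** One shift suffices when a prime recurs infinitely often. In all other cases infinitely many are necessary and sufficient.
3. **Discrepancy and dispersion do not guarantee robustness.** The obstruction is arithmetic, and arbitrarily small perturbations of the points can create it.

The results have limits. Theorem 2.3 gives failure with positive probability, not with probability one. The weights in theorem 2.2 come from Mazur's lemma, and no claim is made about their computational cost. General lattice families are not classified. A simple case left open is the union of all one-dimensional grids whose size is a product of two primes.

## REFERENCES

Blackwell, D. (1980). There are no Borel SPLIFs. *Annals of Probability*, 8(6):1189–1190.

Bourgain, J. (1988). Almost sure convergence and bounded entropy. *Israel Journal of Mathematics*, 63:79–97.

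Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*, 13(6):904–914.

Devroye, L., Györfi, L., Krzyżak, A., and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Annals of Statistics*, 22:1371–1385.

Dick, J., Kritzer, P., and Pillichshammer, F. (2022). *Lattice Rules: Numerical Integration, Approximation, and Discrepancy*. Springer.

Hofstadler, J. and Rudolf, D. (2023). Consistency of randomized integration methods. arXiv:2203.17010.

Jessen, B. (1934). On the approximation of Lebesgue integrals by Riemann sums. *Annals of Mathematics*, 35:248–251.

LaVictoire, P. (2011). Pointwise convergence for subsequences of weighted averages. *Colloquium Mathematicum*, 124:157–168.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

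Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *Annals of Statistics*, 27:262–273.

Owen, A. B. and Rudolf, D. (2021). A strong law of large numbers for scrambled net integration. *SIAM Review*, 63(2):360–372.

Rudin, W. (1964). An arithmetic property of Riemann sums. *Proceedings of the American Mathematical Society*, 15:321–324.

Sawyer, S. (1966). Maximal inequalities of weak type. *Annals of Mathematics*, 84:157–174.

Teytaud, O., Gelly, S., and Mary, J. (2007). Active learning in regression, with application to stochastic dynamic programming. In *Proceedings of ICINCO 2007*.
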